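\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\uP}{u^{\mathrm{P}}}
\newcommand{\uA}{u^{\mathrm{A}}}

\title{Linear versus Tractable Contracts: Shorter Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider \emph{Bayesian principal-agent} problems with rewards and costs in $[0,1]$. Castiglioni, Marchesi, and Gatti proved that a \emph{linear contract} secures a $1/\rho$ fraction of the principal's optimal utility up to an additive loss $2^{-\Omega(\rho)}$. They also proved that reducing this loss to $2^{-\omega(\rho)}$ is \textsf{NP}-hard, even with arbitrary contracts. We give simpler proofs of both theorems at full strength.

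First, we derive the guarantee by summing a single inequality for the agent's utility. Then, we derive the hardness result from the basic PCP theorem, without \textsf{LABEL-COVER} or parallel repetition. The reduction rests on one elementary lemma. The same lemma replaces two further constructions in the original paper.
\end{abstract}

\section{Introduction}

In a \emph{principal-agent} problem, an agent takes a costly action whose random outcome benefits a principal. The principal sees only the outcome, and she influences the action through a \emph{contract} that attaches a payment to each outcome. A publisher, for instance, cannot monitor an author's work, but can offer royalties. Royalties are an example of a \emph{linear} contract, which hands over a fixed share of the reward. In the \emph{Bayesian} problem, the agent also has a private type, and one contract must serve all types.

\citet{CMG21} determined how well linear contracts perform in this model when rewards and costs lie in $[0,1]$. Let $OPT$ be the principal's optimal expected utility. They present two theorems as their main results.\footnote{Theorem numbers for that paper refer to its arXiv version.} Their Theorem~3 states that, for every $\rho\ge2$, one of the shares $1-2^{-i}$ with $1\le i\le\lfloor\rho/2\rfloor$ earns at least $OPT/\rho-2^{-\Omega(\rho)}$. Their Theorem~7 states that finding any contract that earns $OPT/\rho-2^{-\omega(\rho)}$ is \textsf{NP}-hard. This paper simplifies both proofs.

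\subsection{Original Contributions}

After fixing notation in Section~\ref{sec:prelim}, we prove the guarantee in Section~\ref{sec:linear}. The original proof follows the \emph{welfare} of the actions induced by successive shares. It locates the shares at which the agent is indifferent between these actions, bounds the welfare by induction, rounds the indifference points to the grid, and then repeats the argument with types. We follow the \emph{agent's utility} instead. What the agent gains from one share to the next is at most what the principal earns at the larger share, and summing this inequality proves the theorem. No indifference points, rounding, or separate single-type theorem are needed. The same $I$ contracts yield a factor $I$ in place of $2I$.

In Section~\ref{sec:hard}, we prove the hardness theorem. The original reduction starts from constraints on two variables with arbitrarily small soundness, and so it depends on the parallel repetition theorem of \citet{Raz98}. Our construction accepts constraints on any fixed number $t$ of variables, and this costs only a factor $t$ in the additive loss. We can therefore amplify the gap of the basic PCP theorem by taking conjunctions of clauses. The analysis is also shorter. In the completeness part, the principal pays exactly the cost of the desired action and no action gives the agent a positive utility, so there are no ranges of actions to compare. In the soundness part, one incentive inequality covers both the desired and the undesired actions.

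We state the construction as a lemma. It also gives, in a few lines each, the tightness of the guarantee for linear contracts and, from the known hardness of independent set, the hardness of a multiplicative loss $O(\ell^{1-\epsilon})$ with $\ell$ types. These are Theorems~4 and~5 of \citet{CMG21}, where each has its own construction.

\subsection{Related Works}

\citet{DRT19} analyze linear contracts through the upper envelope of the agent's utilities, and the telescoping of welfare is theirs. The shares $1-2^{-i}$ are those of \citet{CMG21}. The shortest earlier proof of the guarantee that we know is by \citet[Appendix~C.3]{CCDH24}, for a single type. It already avoids indifference points, but it still telescopes welfare and loses the factor two. \citet{GSW21} observe that the principal's utility at share $\alpha$ is $1-\alpha$ times the derivative of the agent's utility, and they use this to bound the loss in terms of the numbers of actions and types. Our inequality~\eqref{eq:step} is a finite-difference form of their identity.

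Our reduction keeps two ideas of \citet{CMG21}. An assignment is read off the largest payments of a contract, and each violating assignment gets a chain of actions with geometrically growing rewards and linearly growing welfare. Such chains appear in the equal-revenue instances of \citet{DRT19}, and \citet{CMG22} use them for menus of contracts. What we change is to put the rewards on the outcomes that encode the assignment, and to scale welfare down by the size of the constraints. Amplification by conjunctions is the standard sequential repetition of a PCP verifier; see, \emph{e.g.}, \citet{FGLSS96}. \citet{DRT21} also reduce from a gap version of 3SAT, for a different problem with one type and succinctly described outcomes.

\section{Preliminaries}\label{sec:prelim}

We use the model of \citet{CMG21}.

\subsection{The Bayesian Principal-Agent Problem}

An instance has finite sets $\Theta$ of types, $A$ of actions, and $\Omega$ of outcomes, with $\ell\coloneqq|\Theta|$. The type $\theta$ follows a known distribution $\mu$, and $\mathbb{E}$ denotes expectation over it. If type $\theta$ plays $a$, he bears a cost $c_{\theta,a}\in[0,1]$, and outcome $\omega$ occurs with probability $F_{\theta,a,\omega}$. That outcome is worth $r_\omega\in[0,1]$ to the principal. We write $R_{\theta,a}\coloneqq\sum_\omega F_{\theta,a,\omega}\,r_\omega$ for the expected reward, and we call $R_{\theta,a}-c_{\theta,a}$ the \emph{welfare} of the action. Some action has cost zero for every type. In computational statements, all numbers are rationals written in binary.

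\subsection{Contracts and Their Approximation Guarantees}

A \emph{contract} is a vector $p\in\mathbb{R}_{\ge0}^{\Omega}$ of payments. Let $P_{\theta,a}\coloneqq\sum_\omega F_{\theta,a,\omega}\,p_\omega$. Action $a$ gives utility $P_{\theta,a}-c_{\theta,a}$ to the agent and $R_{\theta,a}-P_{\theta,a}$ to the principal, so the two utilities sum to the welfare. Each type maximizes his own utility and breaks ties in the principal's favor. We write $\uA(p)$ and $\uP(p)$ for the resulting utilities of the agent and the principal, averaged over types. Both are computable in polynomial time. The \emph{linear} contract $\alpha\in[0,1]$ pays $p_\omega=\alpha r_\omega$.

Let $OPT\coloneqq\sup_p\uP(p)$. The zero-cost action guarantees each type a non-negative utility, so the principal never earns more than the welfare of the action played. In particular,
\begin{equation}\label{eq:welfare}
OPT\le W\coloneqq\mathbb{E}\Big[\max_{a\in A}\,(R_{\theta,a}-c_{\theta,a})\Big].
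\end{equation}
A contract $p$ is a \emph{$(\rho,g)$-bi-approximation} if $\uP(p)\ge OPT/\rho-g$. It has \emph{multiplicative loss} at most $\rho$ if this holds with $g=0$.

\section{Linear versus Optimal Contracts}\label{sec:linear}

Let $\alpha_i\coloneqq1-2^{-i}$ for $i\ge0$. In passing from $\alpha_{i-1}$ to $\alpha_i$, the principal gives away a share equal to the one she keeps: $\alpha_i-\alpha_{i-1}=1-\alpha_i$. This is why her utility covers the agent's gain.

\begin{theorem}\label{thm:linear}
For every Bayesian principal-agent instance with rewards and costs in $[0,1]$ and every integer $I\ge1$,
\[
\max_{1\le i\le I}\uP(\alpha_i)\ge\frac{W-2^{-I}}{I}.
\]
Hence, for every $\rho\ge2$, some linear contract $\alpha_i$ with $1\le i\le\lfloor\rho/2\rfloor$ is a $(\rho,2^{1-\rho/2})$-bi-approximation. Also, for every $\rho\ge1$, some $\alpha_i$ with $1\le i\le\lfloor\rho\rfloor$ is a $(\rho,2^{1-\rho})$-bi-approximation.
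\end{theorem}

\begin{proof}
Fix $i\ge1$, and let $a(\theta)$ be the action of type $\theta$ under $\alpha_i$. He could play the same action under $\alpha_{i-1}=\alpha_i-(1-\alpha_i)$, so
\begin{equation}\label{eq:step}
\uA(\alpha_{i-1})\ge\mathbb{E}\big[\alpha_{i-1}R_{\theta,a(\theta)}-c_{\theta,a(\theta)}\big]=\uA(\alpha_i)-\uP(\alpha_i).
\end{equation}
Summing over $i$, and using $\uA(\alpha_0)=\uA(0)=0$ and $R_{\theta,a}\le1$, we get
\[
\sum_{i=1}^{I}\uP(\alpha_i)\ge\uA(\alpha_I)=\mathbb{E}\Big[\max_{a\in A}\,\big(R_{\theta,a}-c_{\theta,a}-2^{-I}R_{\theta,a}\big)\Big]\ge W-2^{-I}.
\]
This proves the inequality. By~\eqref{eq:welfare}, $(W-2^{-I})/I\ge OPT/\rho-2^{-I}$ whenever $I\le\rho$. Taking $I=\lfloor\rho/2\rfloor$ and $I=\lfloor\rho\rfloor$ gives the other two claims.
\end{proof}

The first of these two claims is Theorem~3 of \citet{CMG21}, with the same contracts and the constants obtained in their proof.

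\section{Linear versus Tractable Contracts}\label{sec:hard}

Section~\ref{sec:gadget} gives the only construction that we need. Section~\ref{sec:bi} applies it to bi-approximations, and Section~\ref{sec:mult} to multiplicative approximations.

\subsection{From Tests to Contracts}\label{sec:gadget}

For a vector $p$ and a non-empty set $X$ of its coordinates, let $\bar p(X)$ be the average of $p$ over $X$.

\begin{definition}[Test system]
A \emph{test system of width $t$} consists of a finite set $V$ and a finite non-empty set $\Theta$ of \emph{tests}. Each test lists some \emph{good} sets and some \emph{bad} sets, all of which are non-empty subsets of $V$ with at most $t$ elements. A vector $p\in\mathbb{R}^V$ \emph{passes} a test if the test has a good set $X$ such that $\bar p(X)>\bar p(Y)$ for each of its bad sets $Y$.
\end{definition}

The next lemma turns each test into a type from which the principal earns little unless her payments pass the test.

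\begin{lemma}\label{lem:gadget}
Given a test system of width $t$ and an integer $\gamma\ge1$, let $\delta\coloneqq2^{-\gamma}/t$. In time polynomial in $t$, $\gamma$, and the size of the system, one can build an instance with types $\Theta$, outcomes $V\cup\{\bot\}$, and reward $1$ on each outcome in $V$, for which the following hold.
\begin{enumerate}
\item[(i)] If some $S\subseteq V$ contains no bad set of any test, and contains a good set for a fraction $\beta$ of the tests, then $OPT\ge\beta\gamma\delta$.
\item[(ii)] If the payments of a contract $p$ on $V$ pass a fraction $\beta$ of the tests, then $\uP(p)\le(\beta\gamma+2)\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We describe the instance and then prove the two properties in order.

\paragraph{Construction}
Types are equally likely, and $r_\bot=0$. For a non-empty $X\subseteq V$ and a \emph{level} $i\in\{0,\dots,\gamma\}$, the action $(X,i)$ produces a uniformly random element of $X$ with probability $2^{i-\gamma}$, and $\bot$ otherwise. Its cost is $2^{i-\gamma}-i\delta$, which lies in $[0,1]$ because $i<2^i$. Its welfare is thus $i\delta$. Type $\theta$ has:
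\begin{itemize}
\item the action $(X,\gamma)$ for each good set $X$ of $\theta$;
\item the actions $(X,0),\dots,(X,\gamma-1)$ for each bad set $X$ of $\theta$;
\item an \emph{idle} action, which costs nothing and always produces $\bot$.
\end{itemize}
We add copies of the idle action so that all types have equally many actions. Under a contract $p$, the action $(X,i)$ gives the principal
\begin{equation}\label{eq:pi}
\pi(X,i)\coloneqq2^{i-\gamma}\big(1-\bar p(X)\big)-\big(1-2^{i-\gamma}\big)p_\bot,
\end{equation}
and it gives the agent $i\delta-\pi(X,i)$.

\paragraph{Overview}
Going down one level destroys only $\delta$ of welfare, while it takes at least half of the principal's utility away from her. So the agent goes down whenever she keeps more than $2\delta$. She can escape this only at the top level, by paying more on a good set than on every bad set.

\paragraph{Completeness}
Pay $1-\gamma\delta\ge0$ on each outcome in $S$, and nothing on the others. A bad set $X$ has an unpaid element, so $1-\bar p(X)\ge1/t$ and $\pi(X,i)\ge2^i\delta>i\delta$. A good set $X$ has $\pi(X,\gamma)=1-\bar p(X)\ge\gamma\delta$, with equality if $X\subseteq S$. Thus no action gives the agent a positive utility, while the idle action and the actions $(X,\gamma)$ with $X\subseteq S$ give him zero. Since ties favor the principal, she earns at least $\gamma\delta$ from each type with a good set inside $S$, and at least $0$ from every other type. This proves~(i).

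\paragraph{Soundness}
Fix any contract $p$. The principal earns at most the welfare of the action played. This is at most $\gamma\delta$, and it is $0$ for idle actions and for actions of level $0$. It therefore suffices to show that $\pi(X,i)\le2\delta$ if $p$ fails $\theta$ and type $\theta$ plays $(X,i)$ with $i\ge1$.

The test $\theta$ has a bad set $Y$ with $\bar p(Y)\ge\bar p(X)$. For $i=\gamma$ this holds because $p$ fails $\theta$, and for $i<\gamma$ we take $Y=X$. By~\eqref{eq:pi},
\[
\pi(Y,i-1)\le\pi(X,i-1)=\tfrac12\big(\pi(X,i)-p_\bot\big)\le\tfrac12\pi(X,i).
\]
The agent could have played $(Y,i-1)$, so
\[
i\delta-\pi(X,i)\ge(i-1)\delta-\tfrac12\pi(X,i).
\]
Hence $\pi(X,i)\le2\delta$, which proves~(ii).
\end{proof}

\subsection{The Limits of Bi-Approximations}\label{sec:bi}

The only external result used here is the PCP theorem in its basic form.

\begin{theorem}[\citealp{AS98,ALMSS98}]\label{thm:pcp}
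There is a constant $s\in(0,1)$ for which it is \textnormal{\textsf{NP}}-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment satisfies at most a fraction $s$ of the clauses.
\end{theorem}

We now prove Theorem~7 of \citet{CMG21}, including their remark that a constant number of actions suffices for each $\rho$.

\begin{theorem}\label{thm:hard}
There is an absolute constant $C$ such that, for every fixed $\rho\ge1$, computing a $(\rho,2^{-5\rho-C})$-bi-approximation is \textnormal{\textsf{NP}}-hard in Bayesian principal-agent instances with rewards and costs in $[0,1]$. This holds even if the number of actions is bounded by a polynomial in $\rho$. In particular, if $g(\rho)=2^{-\omega(\rho)}$, then computing a $(\rho,g(\rho))$-bi-approximation is \textnormal{\textsf{NP}}-hard for every sufficiently large fixed $\rho$.
\end{theorem}

\begin{proof}
Let $\gamma\coloneqq\lceil4\rho\rceil$, let $k$ be the least positive integer with $s^k<1/\gamma$, and let $\delta\coloneqq2^{-\gamma}/(3k)$. Since $k=O(\log\gamma)$, we have $\delta\ge2^{-5\rho-C}$ for an absolute constant $C$.

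We map the formulas of Theorem~\ref{thm:pcp} to instances with $OPT\ge\gamma\delta$ in the satisfiable case and $OPT<3\delta$ in the other case. In the satisfiable case, a $(\rho,\delta)$-bi-approximation earns at least $\gamma\delta/\rho-\delta\ge3\delta$. Evaluating it therefore tells the two cases apart.

\paragraph{Construction}
Let $V$ contain both literals of each variable. There is one test $\theta$ for each ordered $k$-tuple of clauses, with repetitions allowed. Identify each assignment to the variables occurring in $\theta$ with the set of at most $3k$ literals that it makes true. This set is good if the assignment satisfies all $k$ clauses, and bad otherwise. Apply Lemma~\ref{lem:gadget} with $t=3k$. As $k$ and $\gamma$ are constants, this takes polynomial time. Each type has at most $1+\gamma8^k$ actions, which is polynomial in $\rho$.

\paragraph{Completeness}
Let $S$ be the set of literals made true by a satisfying assignment. Of the sets listed by any test, $S$ contains exactly one, and that set is good. By Lemma~\ref{lem:gadget}(i), $OPT\ge\gamma\delta$.

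\paragraph{Soundness}
Given a contract $p$, let $\tau$ be the assignment that makes the better-paid literal of each variable true, with ties broken arbitrarily. For each test, the restriction of $\tau$ maximizes $\bar p$ among the sets that the test lists. If $p$ passes the test, this restriction cannot be bad, so $\tau$ satisfies all $k$ clauses. Since $\tau$ satisfies at most a fraction $s$ of the clauses, $p$ passes at most a fraction $s^k$ of the tests. By Lemma~\ref{lem:gadget}(ii), $OPT\le(s^k\gamma+2)\delta<3\delta$.
\end{proof}

For linear contracts, a single test shows unconditionally that the additive loss cannot be $2^{-\omega(\rho)}$.

\begin{corollary}
For every $\rho\ge1$, there is an instance with one type in which no linear contract is a $(\rho,2^{-3\rho-1})$-bi-approximation.
\end{corollary}

\begin{proof}
Take $V=\{u,v\}$ and one test, with good set $\{u\}$ and bad set $\{v\}$. Apply Lemma~\ref{lem:gadget} with $t=1$ and $\gamma=\lceil3\rho\rceil$. Part~(i) with $S=\{u\}$ gives $OPT/\rho\ge3\delta$. A linear contract pays the same on $u$ and $v$, so it fails the test and earns at most $2\delta$. The difference is at least $\delta>2^{-3\rho-1}$.
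\end{proof}

\subsection{The Limits of Multiplicative Approximations}\label{sec:mult}

Let $\iota(G)$ be the size of a largest independent set of a graph $G$. Like \citet{CMG21}, we use here the following result: for every $\epsilon>0$, it is \textsf{NP}-hard to approximate $\iota(G)$ within a factor $N^{1-\epsilon}$ on graphs with $N$ vertices \citep{Has99,Zuc07}. Theorems~\ref{thm:linear} and~\ref{thm:hard} do not depend on it.

\begin{corollary}
For every $\epsilon\in(0,1]$, computing a contract with multiplicative loss $O(\ell^{1-\epsilon})$ is \textnormal{\textsf{NP}}-hard, where $\ell$ is the number of types.
\end{corollary}

\begin{proof}
Given $G=(V,E)$, create one test for each vertex $v$. Its only good set is $\{v\}$, and its bad sets are the edges containing $v$. A contract passes this test exactly when it pays more on $v$ than on every neighbor of $v$. So the vertices whose tests it passes form an independent set. Conversely, an independent set contains no bad set. With $t=2$ and $\gamma=\ell=|V|$, Lemma~\ref{lem:gadget} gives
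\[
\iota(G)\le OPT/\delta\le\iota(G)+2\le3\,\iota(G).
\]
If $p$ has multiplicative loss $O(\ell^{1-\epsilon})$, then $\uP(p)/(3\delta)$ approximates $\iota(G)$ within a factor $O(\ell^{1-\epsilon})$. For large $\ell$, this factor is below $\ell^{1-\epsilon/2}$.
\end{proof}

\section{Discussion}

Both proofs examine what happens when the principal's part is halved. In Theorem~\ref{thm:linear}, she halves her own share. After $I$ steps the agent holds all but $2^{-I}$ of the optimal welfare, and each of his gains is covered by her utility at that step. In Lemma~\ref{lem:gadget}, the agent can halve her utility at a welfare cost of $\delta$, unless her payments pass a test. The number of halvings sets the multiplicative factor, and the amount left after them sets the additive loss. This explains why the same exponential trade-off appears for linear contracts and for tractable ones. We have not tried to match the constants in the exponents of Theorems~\ref{thm:linear} and~\ref{thm:hard}.

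\begin{thebibliography}{99}

\bibitem[Arora et~al.(1998)]{ALMSS98}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems.
\emph{Journal of the ACM}, 45(3):501--555, 1998.

\bibitem[Arora and Safra(1998)]{AS98}
S.~Arora and S.~Safra.
Probabilistic checking of proofs: A new characterization of NP.
\emph{Journal of the ACM}, 45(1):70--122, 1998.

\bibitem[Castiglioni et~al.(2021)]{CMG21}
M.~Castiglioni, A.~Marchesi, and N.~Gatti.
Bayesian agency: Linear versus tractable contracts.
arXiv:2106.00319, 2021.

\bibitem[Castiglioni et~al.(2022)]{CMG22}
M.~Castiglioni, A.~Marchesi, and N.~Gatti.
Designing menus of contracts efficiently: The power of randomization.
arXiv:2202.10966, 2022.

\bibitem[Chen et~al.(2024)]{CCDH24}
Y.~Chen, Z.~Chen, X.~Deng, and Z.~Huang.
Are bounded contracts learnable and approximately optimal?
arXiv:2402.14486, 2024.

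\bibitem[D\"utting et~al.(2019)]{DRT19}
P.~D\"utting, T.~Roughgarden, and I.~Talgam-Cohen.
Simple versus optimal contracts.
In \emph{ACM Conference on Economics and Computation}, 2019. arXiv:1808.03713.

\bibitem[D\"utting et~al.(2021)]{DRT21}
P.~D\"utting, T.~Roughgarden, and I.~Talgam-Cohen.
The complexity of contracts.
\emph{SIAM Journal on Computing}, 50(1):211--254, 2021.

\bibitem[Feige et~al.(1996)]{FGLSS96}
U.~Feige, S.~Goldwasser, L.~Lov\'asz, S.~Safra, and M.~Szegedy.
Interactive proofs and the hardness of approximating cliques.
\emph{Journal of the ACM}, 43(2):268--292, 1996.

\bibitem[Guruganesh et~al.(2021)]{GSW21}
G.~Guruganesh, J.~Schneider, and J.~Wang.
Contracts under moral hazard and adverse selection.
In \emph{ACM Conference on Economics and Computation}, 2021. arXiv:2010.06742.

\bibitem[H{\aa}stad(1999)]{Has99}
J.~H{\aa}stad.
Clique is hard to approximate within $n^{1-\epsilon}$.
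\emph{Acta Mathematica}, 182:105--142, 1999.

\bibitem[Raz(1998)]{Raz98}
R.~Raz.
A parallel repetition theorem.
\emph{SIAM Journal on Computing}, 27(3):763--803, 1998.

\bibitem[Zuckerman(2007)]{Zuc07}
D.~Zuckerman.
Linear degree extractors and the inapproximability of Max Clique and Chromatic Number.
\emph{Theory of Computing}, 3:103--128, 2007.

\end{thebibliography}

\end{document}
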